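# The Primal-dual Active Set Strategy as a Slow Front: Iteration Counts for Small Control Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set strategy for Poisson control with the bound $u\le b$ is analyzed in function space as the control cost $\alpha$ tends to zero. The other data are fixed and regular, and the target $z_d$ vanishes on the boundary. If $-\Delta z_d-b$ changes sign, then the algorithm, started from the unconstrained solution, needs at least a constant times $\alpha^{-1/4}/|\ln\alpha|$ iterations to reach a fixed small accuracy in the state. Under an additional condition this also holds for the start $u=b$. Damping does not remove the bound. For a class of one-dimensional problems with one sign change and the start $u=b$, the count lies between $0.87\,d\,\alpha^{-1/4}$ and $0.92\,d\,\alpha^{-1/4}$, where $d$ is an explicit distance. The exponent $1/4$ is therefore optimal.

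**Keywords:** Active Set, Primal-dual method, Optimal Control, Lower bound, Boundary layer.

**AMS subject classification.** 49M15, 49M29, 65K15

## 1. Introduction and setting of the problem.

The primal-dual active set strategy of Bergounioux, Ito and Kunisch [BIK] is a standard solver for control constrained problems. Its convergence analysis in [BIK], like the later one in [KR], requires a sufficiently large control cost $\alpha$. The method is a semismooth Newton method [HIK], with superlinear and mesh independent local convergence [HU]. Damped versions converge globally for every $\alpha>0$ [HV, W].

The experiments in [BIK] also succeed far outside the range of the theory. Fewer than five iterations are typical, although the count grows when $\alpha$ is very small, as it does in [W]. This raises the question whether fast convergence can hold uniformly in $\alpha$, at least for fixed smooth data.

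Earlier negative results are of two kinds. For specially chosen matrices the method can cycle [BG, CHR]. Closer to our subject, Papadopoulos and Hintermüller [PH] prove that for discretized obstacle problems nodes leave the obstacle one mesh layer at a time. That effect is tied to the mesh, and they report no such growth for control constraints. We are not aware of an earlier lower bound in terms of $\alpha$ for fixed data.

In this paper we show that control constraints produce a peeling effect already in function space. The width of a layer is of order
$$\varepsilon=(4\alpha)^{1/4}.$$
Section 2 describes the algorithms that are covered. In Section 3 we prove a lower bound of order $\alpha^{-1/4}/|\ln\alpha|$ for every regular data set satisfying a sign condition. In Section 4 we follow the unmodified algorithm on a class of one-dimensional problems and show that the edge of the inactive set advances by between $0.77\varepsilon$ and $0.81\varepsilon$ per iteration. Section 5 contains examples, among them the first test problem of [BIK]. Throughout, linear systems are solved exactly and $\alpha$ is constant during a run. Continuation in $\alpha$ is not covered.

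Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded connected open set which is smooth or convex. Let $G=(-\Delta)^{-1}:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$, and denote the inner product and norm of $L^2(\Omega)$ by $(\cdot,\cdot)$ and $\|\cdot\|$. We consider
$$\min\ J(y,u)=\tfrac12\|y-z_d\|^2+\tfrac\alpha2\|u-u_d\|^2,\qquad y=Gu,\quad u\le b,\tag{$\mathcal P$}$$
for $0<\alpha<1$. The data do not depend on $\alpha$, and we always assume
$$z_d=Gu^\dagger,\qquad u^\dagger,\ u_d,\ b\in C(\bar\Omega).\tag{1.1}$$
We set $g=u^\dagger-b$. The solution $(y^*,u^*)$ depends on $\alpha$, and its adjoint state $p^*=G(z_d-y^*)$ satisfies
$$u^*=\min(b,\ u_d+p^*/\alpha).\tag{1.2}$$
The letter $C$ denotes constants that depend only on the data.

## 2. The algorithms.

For a measurable set $\mathcal A\subset\Omega$ let $(y_{\mathcal A},u_{\mathcal A})$ minimize $J$ subject to $y=Gu$ and $u=b$ on $\mathcal A$. The function $p_{\mathcal A}=G(z_d-y_{\mathcal A})$ is continuous, and $u_{\mathcal A}=u_d+p_{\mathcal A}/\alpha$ on $\mathcal I=\Omega\setminus\mathcal A$. Comparison with $u=b$ gives
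$$\|y_{\mathcal A}-z_d\|^2+\alpha\|u_{\mathcal A}-u_d\|^2\le C,\tag{2.1}$$
and the same bound holds for $(y^*,u^*)$. An index $n\ge1$ refers to the set $\mathcal A_n$.

The Algorithm of [BIK] takes $\mathcal A_{n+1}=\{u_n+\lambda_n/c>b\}$, where $\lambda_n=p_n-\alpha(u_n-u_d)$. For every $c>0$ this means
$$\mathcal A_{n+1}=\{p_n>\alpha(b-u_d)\}.\tag{2.2}$$
Two initializations are proposed in [BIK]. For both, $\mathcal A_1$ is given by (2.2) with $p_0=G(z_d-y_0)$ and $y_0=Gu_0$.

- **(F)** The feasible start $u_0=b$. Here $p_0=G^2g$.
- **(U)** The unconstrained start $u_0=u_\emptyset$.

We call a sequence of sets beginning with this $\mathcal A_1$ *admissible* if
$$\mathcal A_{n+1}\subset\mathcal A_1\cup\bigcup_{k=1}^n\{u_k>b\}\qquad\text{for all }n.\tag{2.3}$$
Thus a new point may be activated only after the constraint has been violated there. Points may be released by any rule.

REMARK 2.1. We have $\{p_k>\alpha(b-u_d)\}\subset\mathcal A_k\cup\{u_k>b\}$ for $k\ge1$. Hence (2.2) is admissible, and it remains so if $p_n$ is replaced by any convex combination of $p_0,\dots,p_n$. This covers the damped dual Newton method of [HV, W], with exact solves and arbitrary step sizes in $(0,1]$. The Modified Algorithm of [BIK, Section 4] is also admissible if each linear solve is counted as a step.

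## 3. The lower bound.

THEOREM 3.1. *Assume (1.1), let $g$ take both signs, and suppose that one of the following holds.*

1. *The start is (U). In this case put $U=\{g<0\}$.*
2. *The start is (F), and the set $U=\{g<0\}\cap\{G^2g<0\}$ either equals $\{g<0\}$ or has a limit point in $\Omega$ at which $G^2g=0$.*

*Then there exist $\delta,\kappa,\alpha_0>0$ such that for $\alpha<\alpha_0$, every admissible sequence and every convex combination $y$ of $y_0,\dots,y_n$,*
$$\|y-y^*\|\ge\delta\qquad\text{whenever}\qquad n\le\frac{\kappa\,\alpha^{-1/4}}{|\ln\alpha|}.$$

The condition on $U$ in case 2 holds whenever $\{g<0\}$ is connected and meets $\{G^2g<0\}$.

The proof uses the fact that the control hardly feels the active set beyond the distance $r=\varepsilon|\ln\alpha|$.

LEMMA 3.1. *There is a function $\omega$, with $\omega(\alpha)\to0$ as $\alpha\to0$, such that $|u_{\mathcal A}(x)-u^\dagger(x)|\le\omega(\alpha)$ whenever $B(x,r)\subset\Omega\setminus\mathcal A$.*

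*Proof* - In the ball, $v=p_{\mathcal A}/\alpha=u_{\mathcal A}-u_d$ satisfies
$$(\alpha\Delta^2+1)v=f:=u^\dagger-u_d.$$
Let $E$ be the convolution kernel with symbol $4/(|k|^4+4)=2\,\mathrm{Im}\,(|k|^2+(1-i)^2)^{-1}$. It belongs to $L^1\cap H^2$ and has integral one. It is twice the imaginary part of the resolvent kernel of $-\Delta+(1-i)^2$. Hence $E$ and each of its derivatives are $O(e^{-|x|})$ for $|x|\ge1$.

Put $E_\varepsilon=\varepsilon^{-N}E((\cdot-x)/\varepsilon)$. Choose a cutoff $\zeta\in C_c^\infty(B(x,r))$ with $\zeta=1$ on $B(x,r-\varepsilon)$ and $|D^j\zeta|\le C\varepsilon^{-j}$ for $j\le4$. Then
$$(\alpha\Delta^2+1)(\zeta E_\varepsilon)=\delta_x+R,\qquad |R|\le C\varepsilon^{-N}e^{-r/\varepsilon}=C\alpha\varepsilon^{-N},$$
so that $v(x)=(\zeta E_\varepsilon,f)-(R,v)$. By (2.1),
$$|(R,v)|\le C\alpha^{1/2-N/8}|\ln\alpha|^{N/2}\to0 .$$
Finally, $(\zeta E_\varepsilon,f)-f(x)\to0$ uniformly in $x$, because $f$ is uniformly continuous, $r\to0$ and $r/\varepsilon\to\infty$. ∎

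*Proof of Theorem 3.1* - Suppose the assertion is false. Then along a sequence $\alpha\to0$ there are admissible sequences, indices $n$ with $nr\to0$, and convex combinations $y$ with $\|y-y^*\|\to0$. We may assume $y^*\rightharpoonup\bar y$ in $L^2(\Omega)$. Then $p^*$ and $G(z_d-y)$ converge uniformly to $\bar p=G(z_d-\bar y)$. By (1.2) we have $p^*\ge\alpha(u^*-u_d)$, so (2.1) gives $\bar p\ge0$.

We claim that
$$\bar p=0\quad\text{on }U.\tag{3.1}$$
Let $K\subset U$ be compact, let $K_s$ be its closed $s$-neighborhood, and fix $s>0$ with $K_s\subset U$. For small $\alpha$ we have $g+\omega(\alpha)<0$ on $K_s$. We also have $K_s\cap\mathcal A_1=\emptyset$. This follows from Lemma 3.1 for (U), and from $G^2g<0$ on $K_s$ for (F).

If $\mathcal A_k$ misses $K_t$ with $r\le t\le s$, then $u_k<b$ on $K_{t-r}$ by Lemma 3.1. Induction using (2.3) shows that $\mathcal A_k$ misses $K_{s-(k-1)r}$ for $1\le k\le n$. For these $k$, (2.1) yields $\|p_k^+\|_{L^2(K)}\le C\sqrt\alpha$. The same bound holds for $k=0$ with either start. Hence $\bar p\le0$ on $K$, which proves (3.1).

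Assume first that $U=\{g<0\}$. Choose $0\le\psi\in C_c^\infty(U)$ with $\psi\ne0$, and put $\phi=(1-\zeta)G\psi$, where $\zeta\in C_c^\infty(U)$ and $0\le\zeta\le1$. As $\zeta$ increases to $\chi_U$, $(\phi,g)$ tends to $(G\psi,g^+)>0$. Fix $\zeta$ with $(\phi,g)>0$. The function $\Delta\phi$ is supported in $U$, where $\bar y=z_d$ by (3.1). Therefore
$$0<(\phi,g)=(-\Delta\phi,z_d-Gb)=(-\Delta\phi,\bar y-Gb)=\lim\,(\phi,u^*-b)\le0,$$
which is a contradiction.

In the remaining case we use $\bar p-G^2g=G(Gb-\bar y)$ and $\bar y\le Gb$. The left side is positive on $U$ by (3.1). By the strong maximum principle it is positive in all of $\Omega$. But it vanishes at a limit point of $U$ where $G^2g=0$. ∎

REMARK 3.1. If $g$ does not change sign, one of the two starts is already asymptotically optimal. If $g\le0$, then $u^\dagger$ is feasible, and both $y^*$ and $y_\emptyset$ tend to $z_d$. If $g\ge0$, then $y^*\le Gb\le z_d$, and $J(y^*,u^*)\le J(Gb,b)$ gives $\|y^*-Gb\|^2\le C\alpha$.

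## 4. The speed of the front in one dimension.

### 4.1. The result.

In this section $\Omega=(0,1)$, $u_d=b$, and we use (2.2) with the start (F). We assume that there are points $0<\xi_0<\xi_1<1$ such that
$$g>0\text{ on }(0,\xi_0),\quad g<0\text{ on }(\xi_0,1],\qquad G^2g>0\text{ on }(0,\xi_1),\quad G^2g<0\text{ on }(\xi_1,1).\tag{4.1}$$

Let $X=H^2(0,1)\cap H_0^1(0,1)$. The adjoint state belonging to an inactive set $I$ is the solution $q_I\in X$ of
$$a_I(q_I,v):=\int_0^1q_I''v''+\frac1\alpha\int_Iq_Iv=(g,v)\qquad\text{for all }v\in X.\tag{4.2}$$
This describes a hinged beam with load $g$ and an elastic foundation on $I$. The iteration reads
$$\mathcal I_1=[\xi_1,1),\qquad p_n=q_{\mathcal I_n},\qquad y_n=z_d+p_n'',\qquad \mathcal I_{n+1}=\{p_n\le0\}.$$

Let $Q_\xi$ solve $Q''''=g$ on $(0,\xi)$ with $Q(0)=Q''(0)=Q(\xi)=Q'(\xi)=0$, and extend it by zero. Integration by parts gives
$$M(\xi):=Q_\xi''(\xi-)=\int_0^\xi g\,\varphi_\xi,\qquad \varphi_\xi(x)=\frac{x(\xi^2-x^2)}{2\xi^2}.$$

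LEMMA 4.1. *The function $M$ has a first zero $\xi^*$ in $(0,1)$, and $\xi^*>\xi_1$. Moreover $Q_\xi\ge0$ for $\xi_1\le\xi\le\xi^*$, and $y^*\to z_d+Q_{\xi^*}''$ in $L^2$ as $\alpha\to0$.*

*Proof* - Clearly $M>0$ on $(0,\xi_0]$. Let $\xi>\xi_0$ and $M(\xi)\ge0$. The function $Q_\xi''$ is zero at $0$, convex on $[0,\xi_0]$, concave on $[\xi_0,\xi]$ and nonnegative at $\xi$. So for some $x_0$ it is nonpositive on $[0,x_0]$ and nonnegative on $[x_0,\xi]$. Convexity of $Q_\xi$ gives $Q_\xi\ge0$ on $[x_0,\xi]$, and concavity then gives it on $[0,x_0]$.

If $M(1)\ge0$, then $(G^2g-Q_1)''=-M(1)x\le0$. This gives $G^2g\ge Q_1\ge0$, contrary to (4.1). Hence $\xi^*$ exists and lies in $(\xi_0,1)$. The function $Q=Q_{\xi^*}$ is nonnegative and of class $C^2$, so $Q'''(\xi^*-)\le0$. Thus
$$Q''''=g+\mu,\qquad\mu=-g\chi_{(\xi^*,1)}-Q'''(\xi^*-)\,\delta_{\xi^*}\ge0,\qquad\mu\ne0 .$$
It follows that $Q>G^2g$ in $(0,1)$. Evaluation at $\xi^*$ gives $\xi^*>\xi_1$.

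By (1.2), $p=p^*$ solves $p''''=g+p^-/\alpha$, where $p^-=\max(-p,0)$. Testing with $p$ shows that $\|p''\|\le C$ and $\|p^-\|^2\le C\alpha$. Hence $p^-\to0$ uniformly. Since $Q\ge0$ and $\langle\mu,Q\rangle=0$,
$$\|(p-Q)''\|^2=\langle p^-/\alpha-\mu,\ p-Q\rangle\le\langle\mu,p^-\rangle\to0.\qquad∎$$

THEOREM 4.1. *Let $\Omega=(0,1)$ and $u_d=b$, assume (1.1) and (4.1), and start (2.2) with (F). Put $\xi_n=\inf\mathcal I_n$ and $d=\xi^*-\xi_1$.*

1. *Let $\xi_1<\bar\xi<\xi^*$ and $\eta>0$. If $\alpha$ is small enough, then until $\xi_n$ first exceeds $\bar\xi$,*
$$0.77\,\varepsilon\le\xi_{n+1}-\xi_n\le0.81\,\varepsilon,\qquad\|y_n-z_d-Q_{\xi_n}''\|\le\eta.$$
2. *Let $n_\delta$ be the first $n\ge1$ with $\|y_n-y^*\|\le\delta$. For every sufficiently small $\delta>0$ and all $\alpha<\alpha_0(\delta)$,*
$$0.87\,d\,\alpha^{-1/4}\le n_\delta\le0.92\,d\,\alpha^{-1/4}.$$

These data satisfy case 2 of Theorem 3.1, so the exponent $1/4$ in that theorem cannot be increased. The upper bound concerns the accuracy $\delta$, not exact termination.

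The difficulty is that $p_n$ oscillates to the right of $\xi_n$, so that $\mathcal I_n$ may break into many pieces. Instead of following these pieces we find a class of sets which the iteration preserves.

Put $\ell=3\pi/4$. For small $\rho>0$, the *test intervals* are the closed intervals of length $\rho$ and the interval $[1-\frac23\rho,1]$. For $\xi\in[\xi_1,\xi^*]$ let $\mathcal C_{\alpha,\rho}(\xi)$ consist of the measurable sets $I$ with
$$[\xi,\xi+\ell\varepsilon]\subset I\subset[\xi,1],\tag{4.3}$$
$$\int_{I\cap T}(1-x)^2\,dx\ge\alpha^{2/3}\quad\text{for every test interval }T\subset[\xi,1].\tag{4.4}$$
By scaling, (4.3) implies for $v\in X$ and small $\alpha$ that
$$\varepsilon^{-3/2}|v|+\varepsilon^{-1/2}|v'|\le C\,a_I(v,v)^{1/2}\quad\text{on }[\xi,\xi+5\varepsilon].\tag{4.5}$$
Also $a_I(q_I,q_I)\le C$ by (4.2), so the functions $q_I$ are uniformly Lipschitz.

### 4.2. The boundary layer.

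We first treat the problem on the scale $\varepsilon$, with an unknown foundation beyond $\ell$. The sign argument below follows the oscillation theory of Leighton and Nehari [LN]. The explicit solutions are classical for beams on an elastic foundation [H].

LEMMA 4.2. *Let $V$ be measurable on $(0,\infty)$, with $0\le V\le4$ and $V=4$ on $(0,\ell)$. Suppose that*
$$w''''+Vw=0,\qquad w''(0)=1,\quad w'''(0)=0,\qquad e_V(w,w):=\int_0^\infty (w''^2+Vw^2)<\infty.$$
*Then $w'(0)<0$, and $w$ has a simple zero $s\in(0.77,0.81)$ such that $w>0$ on $[0,s)$ and $w<0$ on $(s,s+\ell]$.*

*Proof* - The functions of finite energy form a Hilbert space with inner product $e_V$. They satisfy $v'=o(t^{1/2})$ and $v=o(t^{3/2})$ at infinity, so a cutoff shows that those of bounded support are dense. Therefore $e_V(w,v)=-v'(0)$ for all $v$ of finite energy. In particular $w'(0)=-e_V(w,w)<0$. The function $F=w'w''-ww'''$ has derivative $w''^2+Vw^2$, and so
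$$F(t)=-\int_t^\infty(w''^2+Vw^2)\le0.\tag{4.6}$$

Let $K_1=\cosh t\cos t$ and $K_{i+1}(t)=\int_0^tK_i$. Then $K_1,\dots,K_4$ solve $K''''+4K=0$ with $K_i^{(j-1)}(0)=\delta_{ij}$. Since $K_2=\frac12(\cosh t\sin t+\sinh t\cos t)$, the functions $K_2,K_3,K_4$ are positive on $(0,\ell]$.

*Spacing of the zeros.* Let $w(\tau)=0$. If also $w'(\tau)=0$, then (4.6) gives $w=0$ beyond $\tau$, and hence everywhere. This is impossible, so all zeros are simple.

Changing the sign of $w$ if necessary, let $w'(\tau)>0$. Then $w''(\tau)\le0$ by (4.6). We also have $w'''(\tau)\ge0$. Otherwise $w'''$ and $w''$ would be negative and nonincreasing after $\tau$ as long as $w>0$. There would then be a next zero with $w'<0$ and $w''<0$, contradicting (4.6).

The function $v(t)=-w(\tau-t)$ thus satisfies $v'(0)>0$ and $v''(0),v'''(0)\ge0$. Moreover
$$v(t)=v'(0)K_2+v''(0)K_3+v'''(0)K_4+\int_0^tK_4(t-\sigma)\,(4-V(\tau-\sigma))\,v(\sigma)\,d\sigma .$$
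So $v$ cannot have a first positive zero in $(0,\ell]$. Consequently any two zeros of $w$ are more than $\ell$ apart.

*Location of a zero.* Define a symmetric $2\times2$ matrix $\Gamma_V$ by
$$\beta^\top\Gamma_V\beta=\sup_v\,\{2\beta_1v(0)-2\beta_2v'(0)-e_V(v,v)\}.$$
It decreases as $V$ increases. The maximizer solves $v''''+Vv=0$ with $(v'''(0),v''(0))^\top=\beta$, and it satisfies $(v(0),-v'(0))^\top=\Gamma_V\beta$. For $\beta=e_2=(0,1)^\top$ it is $w$.

For $V\equiv4$ the maximizers for the two unit vectors are $\frac12e^{-t}\cos t$ and $w_4=\frac12e^{-t}(\cos t-\sin t)$. For $V=4\chi_{(0,\ell)}$ they are determined by $v''(\ell)=v'''(\ell)=0$. This gives
$$\Gamma_4=\begin{pmatrix}\frac12&\frac12\\[2pt] \frac12&1\end{pmatrix},\qquad
\Gamma_{4\chi_{(0,\ell)}}-\Gamma_4=\frac1{\cosh2\ell-2}\begin{pmatrix}\frac12(3-e^{-2\ell})&1\\1&1-e^{-2\ell}\end{pmatrix}.$$
Since $\cosh2\ell>55$, we obtain
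$$0\le\Gamma_V-\Gamma_4\le D:=\frac1{53}\begin{pmatrix}3/2&1\\1&1\end{pmatrix}.$$

On $[0,\ell]$ we have $w-w_4=k^\top(\Gamma_V-\Gamma_4)e_2$ with $k=(K_1,-K_2)^\top$. The matrix $\Gamma_V-\Gamma_4-\frac12D$ lies between $-\frac12D$ and $\frac12D$. Hence
$$|w-w_4-\tfrac12k^\top De_2|\le\tfrac12(k^\top Dk)^{1/2}(e_2^\top De_2)^{1/2},$$
that is,
$$|106\,w-106\,w_4-(K_1-K_2)|\le R:=\big((K_1-K_2)^2+\tfrac12K_1^2\big)^{1/2}.$$
The values of these elementary functions, with errors below $10^{-3}$, are as follows.

| $t$ | $106\,w_4$ | $K_1-K_2$ | $R$ |
|---|---|---|---|
| $0.77$ | $0.534$ | $0.180$ | $0.690$ |
| $0.81$ | $-0.820$ | $0.130$ | $0.669$ |

Thus $w(0.77)>0>w(0.81)$. Together with the spacing of the zeros this proves the lemma. ∎

### 4.3. No gaps open ahead of the front.

LEMMA 4.3. *For every sufficiently small $\rho>0$ there is $\alpha_0>0$ with the following property. If $\alpha<\alpha_0$, $\xi\in[\xi_1,\xi^*]$ and $I\in\mathcal C_{\alpha,\rho}(\xi)$, then the set $\{q_I\le0\}$ satisfies (4.4).*

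*Proof* - Put $\Lambda=1.05$. Take $\rho$ so small that $|g(x)|\le\Lambda|g(x')|$ for $x,x'\in[\xi_1,1]$ with $|x-x'|\le4\rho$.

Suppose the assertion fails along $\alpha_j\to0$, for sets $I_j\in\mathcal C_{\alpha_j,\rho}(\xi^j)$ and test intervals $T_j$. We may assume that $\xi^j\to\xi$, that $T_j\to T$, and that $q_j=q_{I_j}$ tends to $q$ weakly in $H^2$ and strongly in $C^1$.

*Step 1. Properties of the limit.* By (4.5), $q(\xi)=q'(\xi)=0$. From $\int_{I_j}q_j^2\le C\alpha_j$ and (4.4), every test interval in $[\xi^j,1]$ contains a point where $|q_j|/(1-x)\le C\alpha_j^{1/6}$. So $q/(1-x)$, extended continuously to $x=1$, has a zero in every test interval in $[\xi,1]$. Therefore the components of $\{q\ne0\}$ in $(\xi,1)$ have length at most $\rho$. If $q'(1)\ne0$, the last one has length at most $\frac23\rho$.

Consider closed intervals in $[\xi,1]$ at whose endpoints $q$ vanishes. We call such an interval a *positive span* if $q\ge0$ and $q''''\le g$ in its interior, in the sense of distributions. We call it a *negative span* if both inequalities are reversed. By (4.2) the closure of each component above is a span.

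Since (4.4) fails for $\{q_j\le0\}$ on $T_j$, we have $q\ge0$ on $T$. Near a compact subset of the interior of $T$, the set $\{q_j\le0\}$ has measure $O(\alpha_j^{2/3})$. By the Lipschitz bound $q_j^-=O(\alpha_j^{2/3})$ on that subset, so the integral of $q_j^-/\alpha_j$ over it is $O(\alpha_j^{1/3})$. As $q_j''''\le g+q_j^-/\alpha_j$, we obtain $q''''\le g$ in the interior of $T$. Extending $T$ to the nearest zeros of $q$ gives a positive span $S\supset T$ of length at most $3\rho$. We shall show that no such span exists.

*Step 2. An inequality between slopes.* Let $z\in(\xi,1)$ be a zero with $q'(z)\ne0$. Let $S_+$ and $S_-$ be a positive and a negative span with endpoint $z$, of lengths $h_+\rho\le3\rho$ and $h_-\rho\le\rho$. Put $\gamma=\min_{S_+}|g|$ and measure slopes in the unit $\gamma\rho^3/24$. Let $\theta$ be the value of $|q'|$ at $z$, and let $\theta_\pm$ be its values at the other endpoints of $S_\pm$. We claim that
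$$\frac{2\theta-\theta_+}{h_+}+h_+^2+\frac{2\theta-\theta_-}{h_-}\le\Lambda h_-^2.\tag{4.7}$$
This is a one-sided form of the slope equations for cubic splines.

Consider the closed convex cone of all $\phi\in X$ with $(q'',\phi'')\le(g,\phi)$. It contains $\pm\psi$ for $0\le\psi\in H^2_0(S_\pm)$. It also contains $\zeta q$ for every smooth $\zeta\ge0$. To see this, test (4.2) with $\zeta q_j$, drop the nonnegative integral over $I_j$, and use weak lower semicontinuity of $\int\zeta q_j''^2$.

Now let $\phi=\pm t(1-t/|S_\pm|)^2$ on $S_\pm$, where $t=|x-z|$, and let $\phi=0$ elsewhere. Let $\zeta_\eta$ be a standard cutoff of width $\eta$ which equals one near $z$. Then
$$\zeta_\eta\,q/|q'(z)|+(1-\zeta_\eta)\phi$$
lies in the cone. It tends to $\phi$ in $H^2$ as $\eta\to0$, because $q/|q'(z)|-\phi$ is an $H^2$ function with a double zero at $z$. Hence $\phi$ lies in the cone. Direct integration gives
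$$\int_{S_\pm}q''\phi''=\frac{\gamma\rho^2}{12}\,\frac{2\theta-\theta_\pm}{h_\pm},\qquad\int_{S_\pm}|\phi|=\frac{\rho^2h_\pm^2}{12},$$
and (4.7) follows.

The same proof applies at $z=1$ if $q'(1)\ne0$. There is then only one span, and the terms of the other are omitted from (4.7). If $S_+$ is the missing one, we take $\gamma=|g(1)|$.

*Step 3. The slopes at all zeros are small.* Let $\Theta$ be the maximum of $24|q'|/(|g|\rho^3)$ over the zeros of $q$ in $[\xi,1]$. Suppose that $\Theta>0$ and that it is attained at $z$. Apply (4.7) with the adjacent components as spans. Then $h_\pm\le1$, $\Theta\le\theta$ and $\theta_\pm\le\Lambda\theta$. If $z<1$, we find
$$(2-\Lambda)\theta\le\frac{h_+h_-}{h_++h_-}(\Lambda h_-^2-h_+^2)\le h_+h_-(h_--h_+)+\frac{\Lambda-1}2\le0.275 .$$
If $z=1$, the span must be negative, and $(2-\Lambda)\theta\le\Lambda(2/3)^3$. In all cases $\Theta\le\frac13$.

*Step 4. The contradiction.* Let $S=[z_0,z_1]$ have length $h\rho$. Let $\theta_0,\theta_1$ be the values of $|q'|$ at its endpoints, in the unit of Step 2 with $S_+=S$. The Green function of the clamped beam is nonnegative. Therefore, for $0\le t\le h$,
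$$0\le\frac{24\,q(z_0+\rho t)}{\gamma\rho^4}\le\frac{t(h-t)}{h^2}\big(\theta_0(h-t)+\theta_1t\big)-t^2(h-t)^2.\tag{4.8}$$
We claim that $S$ has an endpoint $z<1$ at which
$$\theta\ge\frac14,\qquad\frac{2\theta-\theta_+}{h}+h^2\ge\frac54.\tag{4.9}$$

- If $z_1<1$, then $h\ge1$. Taking $t=h/2$ in (4.8) gives $\theta_0+\theta_1\ge h^3/2$. The endpoint with the larger slope satisfies (4.9).
- If $z_1=1$, then $h\ge\frac23$ and $\theta_0\ge h^3+2\theta_1$. For $\theta_1>0$ this is (4.7) at the point $1$. For $\theta_1=0$ it follows from (4.8) as $t\to h$. Hence $\theta_0\ge\frac8{27}$ and $(2\theta_0-\theta_1)/h+h^2\ge3h^2\ge\frac43$, so $z_0$ satisfies (4.9).

Since $q'(\xi)=0$, we have $z>\xi$. On the other side of $z$ lies a negative span with $h_-\le1$ and $\theta_-\le\Lambda\Theta<2\theta$. Now (4.7) and (4.9) give $\frac54\le\Lambda$, which is false. ∎

### 4.4. One step of the front.

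LEMMA 4.4. *Consider a sequence of parameters with $\alpha\to0$, $\rho\to0$ and $\xi\to\hat\xi\in[\xi_1,\xi^*)$, and sets $I\in\mathcal C_{\alpha,\rho}(\xi)$. Then $q_I\to Q_{\hat\xi}$ in $H^2$. Moreover, eventually there is $\xi'\in[\xi+0.77\varepsilon,\ \xi+0.81\varepsilon]$ such that $q_I>0$ on $(0,\xi')$ and $q_I\le0$ on $[\xi',\xi'+\ell\varepsilon]$.*

*Proof* - It suffices to show that every subsequence has a further subsequence with these properties.

Each test interval in $[\xi,1]$ contains a point where $|q_I|\le C\alpha^{1/6}$. So every weak limit of $q_I$ vanishes on $[\hat\xi,1]$, and by (4.2) it equals $Q_{\hat\xi}$. The convergence is strong because $\|q_I''\|^2\le(g,q_I)\to\|Q_{\hat\xi}''\|^2$.

*Reduction to a unit moment.* Define $m\in X$ by $a_I(m,v)=-v'(\xi)$ for all $v\in X$. Let $L$ be any of the functionals $v\mapsto\varepsilon^{-2}v(x)$ or $v\mapsto\varepsilon^{-1}v'(x)$, with $x\in[\xi,\xi+4\varepsilon]$. We show that, uniformly in $L$,
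$$Lq_I=M(\xi)\,Lm+o(1).\tag{4.10}$$
Let $k\in X$ satisfy $a_I(k,\cdot)=L$. Then $Lq_I=(g,k)$ and $Lm=-k'(\xi)$. By (4.5) we have $a_I(k,k)\le C/\varepsilon$, and hence $|k|\le C\varepsilon$ and $|k'|\le C$ on $[\xi,\xi+5\varepsilon]$. There is also a point $x_0\in(\xi+4\varepsilon,\xi+5\varepsilon)$ with $|k''(x_0)|\le C/\varepsilon$.

On $[x_0,1]$ the function $P=k'^2-kk''$ satisfies
$$P''=k''^2+\alpha^{-1}\chi_Ik^2\ge0,\qquad P'(1)=0,$$
where we used $k(1)=k''(1)=0$. Thus $P\le P(x_0)\le C$. The maximum of $|k'|$ on $[x_0,1]$ is attained at $x_0$ or at a zero of $k''$, where $k'^2=P$. Consequently $|k'|\le C$ on $[\xi,1]$.

Since $\int_Ik^2\le C\alpha^{3/4}$, condition (4.4) provides in each test interval a point where $|k|\le C\alpha^{1/24}$. Hence $|k|\le C(\rho+\alpha^{1/24})$ on $[\xi,1]$. On $[0,\xi]$ the function $k$ is an odd cubic polynomial, so $k=-k'(\xi)\varphi_\xi+O(\varepsilon)$ there. Integration against $g$ gives (4.10).

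*Passage to the half-line.* Put $\tilde w(t)=\varepsilon^{-2}m(\xi+\varepsilon t)$ and $\tilde V(t)=4\chi_I(\xi+\varepsilon t)$ for $0\le t\le(1-\xi)/\varepsilon$. Then $\tilde w''''+\tilde V\tilde w=0$. By (4.5), $a_I(m,m)\le C\varepsilon$. Hence $\int(\tilde w''^2+\tilde V\tilde w^2)$, $\tilde w(0)$ and $\tilde w'(0)$ are bounded.

It follows that on $[0,\xi]$ the function $m$ is an odd cubic with coefficients $O(\varepsilon)$. At $\xi$, $m''$ jumps by $1$ and $m'''$ is continuous. Thus $\tilde w''(0)\to1$ and $\tilde w'''(0)\to0$. Along a subsequence, $\tilde V\to V$ weakly-$*$ on bounded intervals and $\tilde w\to w$ in $C^3_{loc}[0,\infty)$, where $V$ and $w$ are as in Lemma 4.2. By (4.10),
$$\varepsilon^{-2}q_I(\xi+\varepsilon t)\to M(\hat\xi)\,w(t)\quad\text{in }C^1[0,4].$$
Since $M(\hat\xi)>0$ and $0.81+\ell<4$, Lemma 4.2 gives $\xi'$ with the asserted signs on $[\xi,\xi'+\ell\varepsilon]$. It also gives $q_I(\xi)>0>q_I'(\xi)$.

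Finally, $q_I-Q_\xi=Ax+Bx^3$ on $[0,\xi]$, with $A+B\xi^2>0>A+3B\xi^2$. So $B<0$, and $q_I>Q_\xi\ge0$ on $(0,\xi]$. ∎

*Proof of Theorem 4.1* - The map $\xi\mapsto Q_\xi''$ is continuous into $L^2$. By Lemma 4.4 and compactness of $[\xi_1,\bar\xi]$, the following holds whenever $\rho$ and $\alpha$ are both small enough. For every $\xi\in[\xi_1,\bar\xi]$ and $I\in\mathcal C_{\alpha,\rho}(\xi)$, we have $\|q_I''-Q_\xi''\|\le\eta$, and $\{q_I\le0\}$ satisfies (4.3) with $\xi'$ in place of $\xi$.

Fix such a $\rho$ for which Lemma 4.3 also applies. For small $\alpha$ we then have
$$I\in\mathcal C_{\alpha,\rho}(\xi)\ \Longrightarrow\ \{q_I\le0\}\in\mathcal C_{\alpha,\rho}(\xi'),$$
and $\mathcal I_1\in\mathcal C_{\alpha,\rho}(\xi_1)$. Part 1 follows by induction.

For part 2 put $\sigma(\xi)=\|Q_\xi''-Q_{\xi^*}''\|$. This function is continuous and vanishes at $\xi^*$. It is positive on $[\xi_1,\xi^*)$, since $Q_\xi''$ has a jump and $Q_{\xi^*}''$ does not. By part 1 and Lemma 4.1, for each fixed $\bar\xi<\xi^*$,
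$$\|y_n-y^*\|=\sigma(\xi_n)+o(1)$$
uniformly until $\xi_n$ exceeds $\bar\xi$.

Let $\delta$ be smaller than the minimum of $\sigma$ on $[\xi_1,\xi_1+0.998d]$. Since $0.87\cdot0.81\sqrt2<0.998$, the points $\xi_n$ with $n\le0.87\,d\,\alpha^{-1/4}$ lie in this interval. This proves the lower bound.

For the upper bound choose $\xi_1<\tilde\xi<\bar\xi<\xi^*$ with $\sigma\le\delta/2$ on $[\tilde\xi,\bar\xi]$. For small $\alpha$, some $\xi_n$ with $n\le1+d/(0.77\varepsilon)$ lies in this interval. Since $1/(0.77\sqrt2)<0.919$, the proof is complete. ∎

## 5. Examples.

**5.1. Example 1.** The first test problem of [BIK] has $\Omega=(0,1)^2$, $b=0$, constant $u_d$, and
$$z_d=\tfrac16\sin(2\pi x_1)\sin(2\pi x_2)\,e^{2x_1}.$$
Here $g=f_1(x_1)\sin2\pi x_2$ and $G^2g=f_2(x_1)\sin2\pi x_2$, with continuous $f_1$ and $f_2$. Since $(g,G^2g)=\|Gg\|^2>0$, we have $f_1f_2>0$ on some interval. So $\{g<0\}\cap\{G^2g<0\}$ contains a rectangle adjacent to the line $x_2=\frac12$, on which $G^2g=0$. Theorem 3.1 therefore applies to this problem with both starts.

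**5.2. Example 2.** Let $\Omega=(0,1)$, $u_d=b=0$ and $g=1-\nu x$ with $\frac{15}8<\nu<2$. The target $z_d$ is a cubic polynomial. One computes that $G^2g$ has the sign of $B(x)-\nu$, where
$$B(x)=\frac{15(1+x-x^2)}{(1+x)(7-3x^2)}.$$
The function $B$ decreases strictly on $[0,1]$, with $B(\frac12)=2$ and $B(1)=\frac{15}8$. Moreover $xB(x)-1$ has the sign of $2x-1$. Hence (4.1) holds with $\xi_0=1/\nu$ and $\xi_1=B^{-1}(\nu)$. From $M(\xi)=\xi^2/8-\nu\xi^3/15$ we obtain $\xi^*=15/(8\nu)$, so Theorem 4.1 applies with $d=15/(8\nu)-B^{-1}(\nu)$.

**5.3. Example 3.** The run in [BIK, Table 5] is two-dimensional and discretized, so our theorems do not cover it, and the following comparison is only an illustration. For $\alpha=10^{-6}$ and mesh size $1/50$, the step in Theorem 4.1 is about $1.8$ mesh widths. In that table the active set gains exactly 100 nodes, the equivalent of two grid lines, in each step from iteration 3 to iteration 8.
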